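# Extending the two-state Markov model from tripods to split networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A split network contains many tripods. We ask when a single distribution of binary states on its nodes is Markov across every split, so that all these tripods follow the two-state model at once. Adjacent states are assumed to be positively correlated.

We give each split a length and a shift of the log-odds, which on a tree is the general two-state model. Every admissible choice of these parameters is realised if and only if no three splits cut the node set into eight parts. This covers the planar networks that display circular split systems.

On cubes of bounded total length, all marginal distributions must approach each other as the longest edge shrinks to zero. This needs no assumption on how the marginals vary. Hence a two-state chain in continuous time, with bounded rates and a non-degenerate start, extends from a diagonal path to all cubes exactly when its marginal distribution is constant. With three states, even a stationary reversible chain can fail to have a stationary extension.

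## 1. Introduction

When the observations at a set of taxa fit no tree, it is common to display them on a split network. A tree comes with a stochastic model, in which the interior nodes carry hidden states and the edges carry transition matrices. It is less clear what the interior of a split network stands for.

Klaere and Liebscher [9] meet this difficulty at the end of their analysis of the two-state model on tripod trees. They take a distribution on four taxa from Chor et al. [5] that fits no quartet tree, solve its four tripods, and find that the solutions fit together on a square with four pendant edges. They caution that the distribution does not factorise along this picture.

We ask when such a picture can be taken literally. Given compatible tripod models on a split network, is there one process on the nodes that contains them all?

For the symmetric model the answer is yes, because each split can flip the states on one of its sides independently. This underlies the network models of von Haeseler and Churchill [8] and the group-based models of Bryant [2]. An idea of Switzer [15] handles any constant base composition. The general Markov model, however, lets the composition change. Strimmer and Moulton [13] define likelihoods by directing a network away from a root, and Sumner, Holland and Jarvis [14] attach a general Markov operator to every split. Neither approach requires the tripods of the network to be Markov.

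There are related questions in probability. Pickard [11] builds stationary lattice fields with Markov rows and columns from a distribution on one square. Burdzy and Pal [3] study processes that are Markov along the directed paths of a graph. Aldous [1, Section 16] considers invariant processes on the infinite-dimensional cube. To our knowledge, the existence problem on split networks with changing composition has not been treated.

The answer depends on the dimension of the network. In dimension at most two, every admissible set of split parameters is realised, and in every higher dimension some set is not (Theorem 4). A fixed network with positive lengths always tolerates small changes of composition (Proposition 6). But on cubes of bounded total length this tolerance vanishes as the edges become short (Theorem 8). Both obstructions come from tripods alone. The second one uses the three-way covariance, the statistic with which [9] solves the tripod equations.

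Section 2 defines the model and Section 3 derives its basic properties. Section 4 solves the existence problem for split parameters, and Section 5 treats high dimensions. Section 6 looks at more than two states, and Section 7 lists what remains open. The proofs are collected in Appendix A.

## 2. The Markov model of mutation on a split network

A *split network* $N$ has a node set $V\subseteq\{0,1\}^\Sigma$, with $\Sigma$ finite. Two nodes are adjacent if they differ in one coordinate, and we require the graph distance to equal the Hamming distance. Such graphs are also called partial cubes. Each coordinate $s\in\Sigma$ is a *split* and divides $V$ into two *sides*. Coordinates that are constant on $V$ are ignored. The taxa sit at some of the nodes.

A set $S$ of splits is *free* if all $2^{|S|}$ patterns on $S$ occur in $V$. The *dimension* of $N$ is the largest size of a free set, i.e. the VC-dimension of $V$. A tree has dimension at most one. The *box* $\{0,1\}^k$ has dimension $k$.

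Circular split systems can be displayed by planar networks [7]. There the splits are curves through a disc, any two crossing at most once, and the nodes are the regions. Three such curves form at most seven regions. So these networks have dimension at most two, however many of their splits are pairwise incompatible.

**Definition.** A *Markov process on $N$* is a family $(Y_v)_{v\in V}$ of non-constant $\{0,1\}$-valued variables, positively correlated along edges, with the following property. If $u,v$ are adjacent and $H$ is the side of their split that contains $u$, then

$$
Y_v \text{ is independent of } Y_H=(Y_w)_{w\in H} \text{ given } Y_u. \tag{1}
$$

On a tree, (1) is the usual Markov property. Call a subtree of $N$ *straight* if it has at most one edge from each split. Removing its leaves one at a time and applying (1) shows that $Y$ is an ordinary Markov process on every straight subtree. Shortest paths are straight. Property (1) also passes to subnetworks.

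Positivity of the correlations is only a normalisation, provided that none of them vanishes. Correlations multiply along shortest paths, so it suffices to flip the states at all nodes that are negatively correlated with a fixed root.

## 3. General properties of a Markov model on a split network

### 3.1. Statistics for binary states

We call $p_v=\Pr[Y_v=1]$ the *composition* at $v$, and put

$$
\theta_v=\frac12\log\frac{p_v}{1-p_v},\qquad
\sigma_v=\sqrt{p_v(1-p_v)},\qquad
\phi_v=\frac{Y_v-p_v}{\sigma_v},\qquad
\kappa_v=\mathbb E\phi_v^3=\frac{1-2p_v}{\sigma_v}.
$$

If $Y_u$ and $Y_v$ have correlation $e^{-\ell}$, then

$$
\Pr[Y_u=0,Y_v=1]=\sigma_u\sigma_v\big(e^{\theta_v-\theta_u}-e^{-\ell}\big). \tag{2}
$$

So $\theta_u,\theta_v$ and $\ell$ describe a probability distribution exactly when $|\theta_v-\theta_u|\le\ell$. For an edge we call $\ell$ its *length*. This is a normalised form of the LogDet distance [12]. Zwiernik and Smith [16] use equivalent coordinates on trees.

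### 3.2. Network properties

**Lemma 1.** *For a Markov process on $N$, all edges of a split $s$ have the same length $\ell_s$. Let $d(u,v)$ be the total length of the splits separating $u$ and $v$. Then*

$$
\mathbb E\phi_u\phi_v=e^{-d(u,v)},\qquad |\theta_u-\theta_v|\le d(u,v). \tag{3}
$$

*If the coordinatewise majority $m$ of $u,v,w$ is a node, then $Y_u,Y_v,Y_w$ are independent given $Y_m$, and*

$$
\mathbb E\phi_u\phi_v\phi_w=\kappa_m\,e^{-d(u,m)-d(v,m)-d(w,m)}. \tag{4}
$$

Thus the network shows the true distances, and each of its tripods satisfies the tripod equations of [9]. From now on we write $\rho_s=e^{-\ell_s}$.

A *parameter set* consists of a number $\theta_*$ and, for each split, a length $\ell_s$ and a *shift* $\Delta_s$ with $|\Delta_s|\le\ell_s$. It prescribes

$$
\theta_v=\theta_*+\sum_s\Delta_sv_s,
$$

and by (2) a probability distribution on every edge. We call it *realisable* if some Markov process on $N$ has these edge distributions. On a tree, the $2|\Sigma|+1$ parameters describe the general two-state model with positive covariances.

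**Example 1.** The distribution of [5] studied in [9] has uniform marginals, vanishing three-way covariances, and correlations $7/10$, $3/5$ and $1/2$. These agree with (3) and (4) on a square with edge correlations $5/6$ and $5/7$ and four pendant edges of correlation $\sqrt{21}/5$. The symmetric model realises these parameters and so reproduces all four tripods. No realisation reproduces the distribution itself, because it has zero entries while the pendant transition matrices are strictly positive.

## 4. Solving the existence problem

### 4.1. Networks of dimension two

A split network is *ample* if it has as many nodes as free sets, counting the empty set. We use two known facts.

**(F1)** Every split network of dimension at most two is a subnetwork of an ample one of dimension at most two (Chepoi, Knauer and Philibert [4, Section 6]).

**(F2)** Every ample network of dimension at most two can be grown from one node, through ample networks, by steps of two kinds (Mészáros and Rónyai [10, Lemma 3.1 and Theorem 4.1]):

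- attach a pendant edge belonging to a new split;
- complete a path of two edges to a square, where the two splits of the path do not yet form a free set.

We follow these steps and draw one new state at a time, as Pickard [11] does on the lattice.

**Lemma 2.** *On an ample network of dimension at most two, a parameter set is realisable if its restriction to every square is realisable.*

**Lemma 3.** *Every parameter set on a square is realisable.*

### 4.2. The general case

The analogue of Lemma 3 fails for the cube.

**Example 2.** On the box $\{0,1\}^3$ take $\ell_s=\Delta_s=-\theta_*=\frac12\log2$, and name the nodes by subsets of $\{1,2,3\}$. Suppose $Y$ realises these parameters. State $0$ has probability $2/3$, $1/2$, $1/3$, $1/5$ on the four levels. By (2), $Y_u\le Y_v$ whenever $u\subseteq v$.

Let $z(U)$ be the probability that all nodes in $U$ have state $0$. Conditioning on the states at $\emptyset$, $\emptyset$, $1$ and $123$ respectively, Lemma 1 gives

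$$
z(1,2,3)=\tfrac23\big(\tfrac34\big)^3=\tfrac9{32},\qquad
z(12,3)=\tfrac23\cdot\tfrac12\cdot\tfrac34=\tfrac14,
$$

$$
z(12,13)=\tfrac12\big(\tfrac23\big)^2=\tfrac29,\qquad
z(12,13,23)=\tfrac15+\tfrac45\big(\tfrac16\big)^3=\tfrac{11}{54}.
$$

The same values hold after permuting the coordinates. By inclusion and exclusion and monotonicity,

$$
\Pr[Y_1=Y_2=Y_3=0,\ Y_{12}=Y_{13}=Y_{23}=1]
=\tfrac9{32}-3\cdot\tfrac14+3\cdot\tfrac29-\tfrac{11}{54}=-\tfrac5{864}.
$$

So no realisation exists, although every tripod and every square has one.

This configuration is the only obstacle to realising all parameter sets. Moreover, only the splits that may change the composition count.

**Theorem 4.** *Let $N$ be a split network and $\Sigma_0\subseteq\Sigma$. The following are equivalent.*

1. *No three splits in $\Sigma_0$ form a free set.*
2. *Every parameter set with $\Delta_s=0$ for all $s\notin\Sigma_0$ is realisable.*

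*If these conditions fail, there is a counterexample to the second in which all transition probabilities are positive.*

For $\Sigma_0=\Sigma$, the theorem says that the full model exists exactly on networks of dimension at most two. One might suspect that the failure in dimension three comes from our choice of additive log-odds. The next statement leaves the composition at the new nodes completely free.

**Corollary 5.** *A split network has dimension at most two if and only if every Markov process on a straight subtree extends to a Markov process on the network, for every choice of lengths $\ell_s\ge0$ for the splits that the subtree does not meet.*

On a fixed network, small changes of composition never cause a problem.

**Proposition 6.** *Fix a split network, lengths $\ell_s>0$ and $p\in(0,1)$. Every family $(p_v)_{v\in V}$ sufficiently close to the constant $p$ is the composition of a Markov process with these lengths.*

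Hence the compositions satisfy no polynomial invariant. As in the tripod case, the restrictions on them are inequalities.

## 5. Extension to boxes of high dimension

Now let the dimension grow. For a function $g$ on a box, let $\nabla_sg(u)$ be its value with $u_s$ set to $1$ minus its value with $u_s$ set to $0$. Put $\nabla_S=\prod_{s\in S}\nabla_s$ and $\ell^S=\prod_{s\in S}\ell_s$.

The variable $\nabla_SY_u$ is an integer, so its absolute value is at most its square. This is the principle behind hypermetric inequalities [6]. Here it controls differences of all orders at once.

**Lemma 7.** *Let $\eta>0$ and $K=6(1+\eta^{-2})$. Suppose a Markov process on a box has $\sigma_u\ge\eta$ at all nodes and $\ell_s\le K^{-2}$ for all splits. Then for every set $S$ of splits and every node $u$,*

$$
\mathbb E|\nabla_SY_u|\le K^{|S|}\ell^S .
$$

In the limit of short edges, these bounds turn means and covariances into entire functions of exponential type. Equations (3) and (4) then leave no room for a change of composition.

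**Theorem 8.** *For all $L,\varepsilon>0$ there is $\delta>0$ with the following property. If a Markov process on a box of any dimension has $\sum_s\ell_s\le L$ and $\max_s\ell_s\le\delta$, then $|p_u-p_v|\le\varepsilon$ for all nodes $u,v$.*

The log-odds are not assumed to be additive here. For comparison, along a path of length $L$, or across a two-dimensional grid of that total length, $\theta$ can change by $L$ however short the edges are.

**Corollary 9.** *Let $(Z_t)_{0\le t\le1}$ be a two-state Markov chain with bounded, possibly time-dependent rates and $0<\Pr[Z_0=1]<1$. The following are equivalent.*

1. *For all $k$ and $t_0<\dots<t_k$, the variables $Z_{t_0},\dots,Z_{t_k}$, placed along a shortest path between opposite corners of $\{0,1\}^k$, extend to a Markov process on the box.*
2. *$\Pr[Z_t=1]$ does not depend on $t$.*

High dimension alone does not force a constant composition.

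**Example 3.** Let $X_u=X_0+\sum_s\xi_su_s$ modulo $3$, where $X_0$ is uniform, the $\xi_s$ are uniform signs, and all are independent. Each $\xi_s$ is independent of the values of $X$ on either one side of $s$. Let $Y_u$ indicate $X_u=0$ at even nodes and $X_u\ne0$ at odd nodes. This is a Markov process on a box of any dimension. All lengths equal $\log2$, and the composition alternates between $1/3$ and $2/3$.

## 6. The connection with reversible models

Condition (1) makes sense for any finite set of states. For two states, constant composition guarantees a process on every network, by Theorem 4 with $\Sigma_0=\emptyset$. For more states the tripods impose a further condition.

**Proposition 10.** *Let $Q$ be an irreducible reversible rate matrix with stationary distribution $\pi$. Suppose that for every $\ell>0$, every box carries a process satisfying (1) with all marginals $\pi$ and all transition matrices $e^{\ell Q}$. If $f,g,h$ are real eigenvectors of $-Q$ with eigenvalues $\mu_f,\mu_g,\mu_h$ and $\sum_i\pi_if_ig_ih_i\ne0$, then*

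$$
\sqrt{\mu_h}\le\sqrt{\mu_f}+\sqrt{\mu_g}.
$$

**Example 4.** Take three states, with rate $3$ in both directions between the first two, rate $8$ in both directions between the last two, and no other transitions. Then $\pi$ is uniform. The vector $f=g=(3,-1,-2)$ has eigenvalue $4$, and $h=(1,-5,4)$ has eigenvalue $18$. Since $\sum_if_i^2h_i=20$ and $\sqrt{18}>4$, this stationary model does not exist on all boxes.

## 7. Discussion

Planar split networks support the general two-state model, with the same parameters per split as a tree. Networks containing a cube support only part of it, and finely divided boxes of bounded length support only nearly constant compositions. These obstructions concern the hidden states. They do not exclude models that specify a distribution at the taxa only, such as that of [14].

Our proof of Theorem 8 uses compactness and gives no rate. By Theorem 4, two splits can always change the composition by an amount of order $\delta$, and we do not know whether much more is possible. We also do not know whether the condition of Proposition 10 is sufficient.

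## Appendix A. Proofs

**Proof of Lemma 1.** For binary variables, $\mathbb E[\phi_v\mid Y_u]=(\mathbb E\phi_u\phi_v)\phi_u$. So $\lambda(u,v)=-\log\mathbb E\phi_u\phi_v$ is additive along shortest paths.

Let $uv$ and $u'v'$ be edges of one split, with $u,u'$ on the same side. A shortest path from $u$ to $v'$ can cross this split first or last, and so can one from $u'$ to $v$. Hence

$$
\lambda(u,v)+\lambda(v,v')=\lambda(u,u')+\lambda(u',v'),\qquad
\lambda(u',v')+\lambda(v,v')=\lambda(u,u')+\lambda(u,v).
$$

Subtracting gives $\lambda(u,v)=\lambda(u',v')$. Thus $\lambda=d$, and (2) gives the inequality in (3).

Shortest paths from $m$ to $u,v,w$ use disjoint sets of splits, so they form a straight subtree. This gives the conditional independence. Conditioning on $Y_m$ yields (4). ∎

**Proof of Lemma 2.** We use induction along (F2). Let $V$ be the current node set and $w$ the new node.

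Suppose $w$ is a pendant node attached to $a$. Draw $Y_w$ from $Y_a$ with the prescribed transition matrix and fresh randomness. Then (1) is clear in both directions of the new edge. It persists for the old edges, since any old side that gains $w$ contains $a$.

Now suppose $w$ completes the path $a,b,c$ to a square, with $ab,cw$ in split $s$ and $bc,aw$ in split $t$. Let $H_s,H_t\subseteq V$ be the sides containing $b$. Then $c\in H_s$ and $a\in H_t$. Also $V=H_s\cup H_t$, because $\{s,t\}$ is not free in $V$. In particular, $a$ and $c$ are the only neighbours of $w$.

Let $\nu$ realise the parameters on the square. The triple $(Y_a,Y_b,Y_c)$ has the same law as under $\nu$, since both are Markov chains with the same edge distributions. Draw $Y_w$ from $\nu(\,\cdot\mid Y_a,Y_b,Y_c)$ with fresh randomness. We check (1) for all ordered edges.

*Edges into $w$.* Given $Y_{H_t}$, the law of $Y_c$ depends only on $Y_b$. So the conditional law of $Y_w$ is $\nu(\,\cdot\mid Y_a,Y_b)=\nu(\,\cdot\mid Y_a)$. This is (1) for the edge from $a$ to $w$. Symmetrically,

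$$
Y_w\text{ is independent of }Y_{H_s}\text{ given }Y_c. \tag{A.1}
$$

*Edges out of $w$.* Put $G=V\setminus H_t$, so that $c\in G\subseteq H_s$. Given $Y_G$, the law of $Y_b$ depends only on $Y_c$. Given $Y_G$ and $Y_b$, the law of $Y_a$ depends only on $Y_b$. Hence, given $Y_G$, the triple $(Y_a,Y_b,Y_w)$ has law $\nu(\,\cdot\mid Y_c)$. The law of $Y_a$ given $Y_G,Y_w$ is therefore $\nu(\,\cdot\mid Y_c,Y_w)=\nu(\,\cdot\mid Y_w)$. This is (1) for the edge from $w$ to $a$. The edge from $w$ to $c$ is symmetric.

*Old edges.* Consider an edge from $u$ to $v$ whose side $H\ni u$ gains $w$. It suffices to show that $Y_w$ and $Y_v$ are independent given $Y_H$. If the split of $uv$ is neither $s$ nor $t$, this holds because $a,b,c\in H$. If it is $t$, then $H=G$ and $c\in H\cup\{v\}\subseteq H_s$, so it follows from (A.1). The case of $s$ is symmetric. ∎

**Proof of Lemma 3.** First suppose $|\Delta_s|=\ell_s$ for both splits. After reflecting coordinates, the odds $p/(1-p)$ at the nodes $00,10,01,11$ are $z,zx,zy,zxy$, with $z>0$ and $x,y\ge1$. Put $D=(1+zx)(1+zy)$, and give $(Y_{00},Y_{10},Y_{01},Y_{11})$ the law

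$$
\begin{aligned}
\nu_{0000}&=\frac1{1+zxy},&
\nu_{0001}&=\frac{z(x-1)(y-1)}{(1+zxy)D},&
\nu_{0101}&=\frac{z(x-1)}D,\\
\nu_{1111}&=\frac z{1+z},&
\nu_{0111}&=\frac{z^2(x-1)(y-1)}{(1+z)D},&
\nu_{0011}&=\frac{z(y-1)}D.
\end{aligned}
$$

These numbers are non-negative and satisfy

$$
\nu_{0000}+\nu_{0001}=\frac{1+z}D,\qquad \nu_{1111}+\nu_{0111}=\frac{z(1+zxy)}D.
$$

It follows that they sum to one and have the required marginals. All six patterns are monotone, so by (2) the edges have the required lengths.

On a square, (1) says that the two neighbours of each corner are independent given that corner. Given $Y_{10}$, or given $Y_{01}$, monotonicity makes one of $Y_{00},Y_{11}$ constant. Given $Y_{00}=1$, or given $Y_{11}=0$, all states are constant. The cases $Y_{00}=0$ and $Y_{11}=1$ follow from

$$
(\nu_{0000}+\nu_{0001})\,\nu_{0111}=\nu_{0101}\,\nu_{0011}=\nu_{0001}\,(\nu_{1111}+\nu_{0111}).
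$$

For general parameters, replace each split by two consecutive ones whose lengths and shifts are

$$
\Big(\frac{\ell_s+\Delta_s}2,\ \frac{\ell_s+\Delta_s}2\Big)
\quad\text{and}\quad
\Big(\frac{\ell_s-\Delta_s}2,\ -\frac{\ell_s-\Delta_s}2\Big).
$$

The result is a grid with nine nodes and nine free sets, so it is ample of dimension two. By the first case and Lemma 2, its parameters are realisable. Any three consecutive outer corners lie on a shortest path. Hence the four outer corners realise the original parameters. ∎

**Proof of Theorem 4.** Assume the first condition. The projection of $V$ to the coordinates $\Sigma_0$ is a split network, as one sees by projecting shortest paths. Its dimension is at most two. By (F1) and Lemmas 2 and 3, the parameters of $\Sigma_0$ are realisable on it. Pulling back gives a Markov process $Y'$ on $N$. It has the required parameters, except that the splits outside $\Sigma_0$ have length zero.

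We restore these lengths with Switzer's device [15]. Cut each split $s\notin\Sigma_0$ independently with probability $1-\rho_s$. Call two nodes equivalent if no cut split separates them. On each class, let $Y$ be the restriction of a separate independent copy of $Y'$.

Consider an edge from $u$ to $v$ in split $t$, with side $H\ni u$. If $t\in\Sigma_0$, then $u$ and $v$ are equivalent. Given the cuts and $Y_H$, the state $Y_v$ then arises from $Y_u$ by the transition matrix of $Y'$.

If $t\notin\Sigma_0$, the event that $t$ is cut is independent of $Y_H$, because it does not affect the partition of $H$. When $t$ is not cut, $Y_v=Y_u$. When it is cut, $Y_v$ is independent of $Y_H$ and has mean $p_v=p_u$. So (1) holds and the correlation is $\rho_t$. This proves the second condition.

Conversely, let $\{1,2,3\}\subseteq\Sigma_0$ be free. Use the parameters of Example 2 for $\theta_*$ and these splits, and set all other lengths and shifts to zero. In a realisation, nodes with the same pattern on $\{1,2,3\}$ have the same state by (3). So the process descends to $\{0,1\}^3$. Every edge of this box is the image of an edge of $N$, found on a shortest path between preimages of its ends. Sides map onto sides. Hence the induced process satisfies (1), contradicting Example 2.

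Finally, realisability means that some probability vector has the prescribed marginals and satisfies

$$
\Pr[Y_H=y,\,Y_v=j]=\Pr[Y_H=y]\,M^{uv}_{y_uj}
$$

for all ordered edges, where $M^{uv}$ is the prescribed transition matrix. These equations are continuous in the parameters and the probability simplex is compact. So the realisable parameter sets form a closed set. Increasing all lengths slightly therefore keeps our parameter set unrealisable, and by (2) makes all transition probabilities positive. ∎

**Proof of Corollary 5.** Let the dimension be at most two. A process on a straight subtree determines a length and a shift for each split it meets. Give the other splits shift zero, and choose $\theta_*$ to match at one node of the subtree. Theorem 4 gives a realisation. Its restriction to the subtree is Markov with the given edge distributions, so it has the given law.

Otherwise, let $\{1,2,3\}$ be free, and take the unrealisable parameter set above with all other lengths zero. It defines a Markov chain on a shortest path from a node $u$ with pattern $000$ to a node $v$ with pattern $111$. Every node $w$ satisfies $d(u,w)+d(w,v)=\theta_v-\theta_u$. So (3) forces $\theta_w=\theta_u+d(u,w)$ in any extension with these lengths. Such an extension would realise the parameter set, which is impossible. ∎

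**Proof of Proposition 6.** It suffices to treat the box $V=\{0,1\}^\Sigma$. Let $Y^0$ be the process built in the proof of Theorem 4 for $\Sigma_0=\emptyset$ and composition $p$. All splits are cut with positive probability, so $Y^0$ gives positive probability to every configuration.

For given $(p_v)$, regard the $\phi_v$ as functions on $\{0,1\}^V$. The products $\phi_W=\prod_{v\in W}\phi_v$, $W\subseteq V$, form a basis of all such functions. We define a linear functional $\mu$ by induction on the *width* of $W$, the number of splits that are not constant on $W$.

Put $\mu(1)=1$ and $\mu(\phi_v)=0$. Since $\phi_v^2=1+\kappa_v\phi_v$, this gives $\mu(\phi_v^2)=1$. Now let $|W|\ge2$. If some $v\in W$ is alone in $W$ on its side of a split $t$, let $\bar v$ be its neighbour across $t$ and put

$$
\mu(\phi_v\,\phi_{W\setminus v})=\rho_t\,\mu(\phi_{\bar v}\,\phi_{W\setminus v}). \tag{A.2}
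$$

The right side involves only sets of smaller width. If there is no such pair $(v,t)$, let $\mu(\phi_W)$ be the corresponding standardised moment of $Y^0$.

We show that (A.2) does not depend on the pair. Assume this for smaller widths. For those widths, by linearity, (A.2) holds with any function of the states on $W\setminus v$ in place of $\phi_{W\setminus v}$. Take two different pairs $(v,t)$ and $(v',t')$ for $W$.

- If $t\ne t'$, either move remains available after the other. Both choices give $\rho_t\rho_{t'}$ times the value of $\mu$ on the product obtained after both moves.
- If $t=t'$, then $W=\{v,v'\}$. By repeated moves, both choices give $e^{-d(v,v')}$.

The functional $\mu$ depends continuously on $(p_v)$. At the constant $p$ it is the expectation for $Y^0$, because that expectation also satisfies (A.2). So for nearby compositions it is the expectation for a probability distribution. Then (A.2) says that $\mathbb E[\phi_v\mid Y_H]=\rho_t\phi_{\bar v}$ for the side $H$ of $t$ containing $\bar v$. This is (1) with the required lengths. ∎

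**Proof of Lemma 7.** Put $n_S=\max_u\mathbb E|\nabla_SY_u|$ and $c=1+\eta^{-2}$, so that $K=6c$. Fix a face spanned by $S$ and name its nodes by subsets $x\subseteq S$. Write $\rho^x=\prod_{s\in x}\rho_s$. By (3), the correlation matrix on this face is the Kronecker product of the matrices

$$
\begin{pmatrix}1&\rho_s\\ \rho_s&1\end{pmatrix}
=\begin{pmatrix}1\\ \rho_s\end{pmatrix}\begin{pmatrix}1&\rho_s\end{pmatrix}
+(1-\rho_s^2)\begin{pmatrix}0\\1\end{pmatrix}\begin{pmatrix}0&1\end{pmatrix}.
$$

Expanding the product gives

$$
\operatorname{Var}(\nabla_SY)=\sum_{T\subseteq S}b_T^2\prod_{s\in T}(1-\rho_s^2),\qquad
b_T=\sum_{T\subseteq x\subseteq S}(-1)^{|S\setminus x|}\sigma_x\,\rho^{x\setminus T}.
$$

By (3) again, $b_T=\mathbb E[\phi_T\,\nabla_{S\setminus T}Y_T]$, where the subscript $T$ on $\phi$ and $Y$ denotes a node. Since $|\phi_T|\le1/\eta$, we get $|b_T|\le n_{S\setminus T}/\eta$.

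Now use $\mathbb E|\nabla_SY|\le\mathbb E(\nabla_SY)^2\le n_S^2+\operatorname{Var}(\nabla_SY)$ and $1-\rho_s^2\le2\ell_s$. Maximising over the faces, we obtain

$$
n_S\le c\,n_S^2+c\sum_{\emptyset\ne T\subseteq S}n_{S\setminus T}^2\,2^{|T|}\ell^T. \tag{A.3}
$$

We prove the bound by induction on $|S|$. Clearly $n_\emptyset\le1$. By (2) and (3), $n_{\{s\}}\le\frac12(\cosh\ell_s-e^{-\ell_s})\le\ell_s$.

Let $|S|\ge2$ and $s\in S$. Since $K\ell_t\le1/K$ for every split $t$, the induction hypothesis gives $n_S\le2n_{S\setminus s}\le2/K$. Hence $c\,n_S^2\le n_S/2$, and (A.3) yields

$$
n_S\le2c\prod_{t\in S}\big(2\ell_t+K^2\ell_t^2\big)\le2c\,3^{|S|}\ell^S\le K^{|S|}\ell^S. \qquad ∎
$$

**Proof of Theorem 8.** Suppose the theorem fails for some $L$ and $\varepsilon$. Then there is a sequence of processes on boxes, with total length at most $L$ and largest length $\delta_n\to0$, and there are nodes $u,v$ with $|p_u-p_v|>\varepsilon$. We suppress the index $n$ and pass to subsequences freely.

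*Step 1: two parallel faces.* We may assume that $p_u\to\alpha$ and $p_v\to\beta\ne\alpha$. Choose $\gamma$ strictly between $\alpha$ and $\beta$ with $\gamma\ne1-\alpha$. By (3), the composition changes by at most $\delta_n$ along an edge. So there are nodes $o$ on shortest paths from $u$ to $v$ with $p_o\to\gamma$.

Since $\theta$ varies by at most $L$, there is $\eta>0$ such that eventually $\sigma\ge\eta$ at all nodes. Thus Lemma 7 applies for large $n$, with a fixed $K$.

Reflect the coordinates so that $o=\mathbf0$. Let $I$ and $J$ be the sets of splits separating $o$ from $v$ and from $u$, respectively. They are disjoint. Identify $x\in\{0,1\}^I$ with the node whose other coordinates are zero, and let $x'$ be obtained from it by setting the coordinates in $J$ to one. Then $\mathbf1=v$ and $\mathbf0'=u$.

*Step 2: tame functions.* Call a sequence of real functions $g$ on $\{0,1\}^I$ *tame* if there are constants $C_1,C_2$, independent of $n$, such that

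$$
|\nabla_Sg(x)|\le C_1C_2^{|S|}\ell^S\qquad\text{for all } S\subseteq I \text{ and all } x.
$$

Linear combinations of tame sequences with bounded coefficients are tame. So are products, by the Leibniz bound

$$
\max|\nabla_S(gh)|\le\sum_{T\subseteq S}\max|\nabla_Tg|\,\max|\nabla_{S\setminus T}h|.
$$

The function $e^{d(x,\mathbf0)}$ is tame, since its differences are at most $e^L\ell^S$. By Lemma 7, the functions $\mathbb E[Y_x\Xi]$ and $\mathbb E[Y_{x'}\Xi]$ are tame for any uniformly bounded random variables $\Xi$ that do not depend on $x$.

Taking $\Xi=1$ shows that $p_x$ and $p_{x'}$ are tame. Taking $\Xi=\phi_{\mathbf0}$ and using (3) shows that $\sigma_x$ and $\sigma_{x'}$ are tame.

Next take $\Xi=\phi_{\mathbf0}\phi_{\mathbf1}-\mathbb E\phi_{\mathbf0}\phi_{\mathbf1}$. The majority of $x',\mathbf0,\mathbf1$ is $x$, so (4) gives

$$
\mathbb E[Y_{x'}\Xi]=\sigma_{x'}\,\kappa_x\,e^{-d(u,v)}.
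$$

Hence $\sigma_{x'}\kappa_x$ is tame. The identity $1/\sigma_x=(1-2p_x)\kappa_x+4\sigma_x$ now shows that $\sigma_{x'}/\sigma_x$ is tame. Exchanging the two faces shows the same for $\sigma_x/\sigma_{x'}$.

*Step 3: entire limits.* With a tame $g$ associate the polynomials

$$
\widehat g(z)=\sum_{S\subseteq I}\nabla_Sg(\mathbf0)\,z^{|S|},\qquad\text{so that}\qquad|\widehat g(z)|\le C_1e^{C_2L|z|}.
$$

By Montel's theorem, a subsequence converges locally uniformly to an entire function of exponential type that is real on the real axis.

For $z\in[0,1]$ we have $\widehat g(z)=\mathbb E\,g(\xi)$, where $\xi$ has independent Bernoulli($z$) coordinates. In particular, $\widehat g(0)=g(\mathbf0)$ and $\widehat g(1)=g(\mathbf1)$. The Efron–Stein inequality gives

$$
\operatorname{Var}g(\xi)\le C_1^2C_2^2\sum_s\ell_s^2\le C_1^2C_2^2L\delta_n\to0.
$$

So the limit associated with a product of tame sequences is the product of their limits. This holds on $[0,1]$, and hence on $\mathbb C$ by the identity theorem.

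*Step 4: the contradiction.* Let $A,B,\widetilde A,\widetilde B,R,R^*$ be the limits associated with

$$
1-2p_x,\quad 2\sigma_x,\quad 1-2p_{x'},\quad 2\sigma_{x'},\quad \sigma_{x'}/\sigma_x,\quad \sigma_x/\sigma_{x'}.
$$

By Step 3,

$$
A^2+B^2=\widetilde A^2+\widetilde B^2=RR^*=1,\qquad\widetilde B=RB.
$$

Thus $A+iB$, $\widetilde A+i\widetilde B$ and $R$ are entire functions of exponential type without zeros. By Hadamard's factorisation theorem, each is the exponential of an affine function. On the real axis the first two have modulus one and the third is real. So, with real constants,

$$
A=\cos(\omega z+\varphi),\quad B=\sin(\omega z+\varphi),\quad
\widetilde B=\sin(\widetilde\omega z+\widetilde\varphi),\quad R=R(0)e^{\lambda z},
$$

where $R(0)>0$.

We have $\omega\ne0$, because $A(0)=1-2\gamma$ and $A(1)=1-2\beta$ differ. As $\widetilde B=RB$ is bounded on the real axis, $\lambda=0$. Then $\widetilde B=R(0)B$ is not constant, so $\widetilde B$ and $B$ both have maximum one on the real axis. Hence $R(0)=1$. But

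$$
R(0)^2=\lim\frac{\sigma_u^2}{\sigma_o^2}=\frac{\alpha(1-\alpha)}{\gamma(1-\gamma)}\ne1,
$$

since $\gamma\notin\{\alpha,1-\alpha\}$. This is a contradiction. ∎

**Proof of Corollary 9.** Bounded rates keep $\Pr[Z_t=1]$ in a compact subinterval of $(0,1)$. The correlation of $Z_s$ and $Z_t$ is positive and continuous in $(s,t)$, and its negative logarithm is additive over adjacent intervals.

Fix $s<t$. Refining a partition of $[s,t]$ therefore keeps the total length fixed, while the largest length tends to zero with the mesh. If the extensions exist, Theorem 8 gives $\Pr[Z_s=1]=\Pr[Z_t=1]$. The converse is Theorem 4 with $\Sigma_0=\emptyset$. ∎

**Proof of Proposition 10.** Normalise $f$ and $g$ in $L^2(\pi)$. Put $\tau=\sum_i\pi_if_ig_ih_i$ and $(a,b,c)=(e^{-\ell\mu_f},e^{-\ell\mu_g},e^{-\ell\mu_h})$. Name the nodes of the $k$-dimensional box by subsets, and for real $x,y$ put

$$
F=\sum_ux^{|u|}f(Y_u),\qquad G=\sum_vy^{|v|}g(Y_v).
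$$

The Markov property on shortest paths gives $\mathbb EF^2=(1+2ax+x^2)^k$ and $\mathbb EG^2=(1+2by+y^2)^k$. The tripod with centre $u\cap v$ gives

$$
\mathbb E[f(Y_u)g(Y_v)h(Y_\emptyset)]=\tau\,a^{|u\setminus v|}b^{|v\setminus u|}c^{|u\cap v|},
$$

so $\mathbb E[FG\,h(Y_\emptyset)]=\tau(1+ax+by+cxy)^k$.

Apply the Cauchy–Schwarz inequality, take $k$-th roots and let $k\to\infty$. Since $h$ is bounded and $\tau\ne0$, we get

$$
(1+ax+by+cxy)^2\le(1+2ax+x^2)(1+2by+y^2).
$$

The constant and linear terms agree. Comparing the quadratic terms at the origin yields $(c-ab)^2\le(1-a^2)(1-b^2)$. Dividing by $\ell^2$ and letting $\ell\to0$ gives $(\mu_f+\mu_g-\mu_h)^2\le4\mu_f\mu_g$, which implies the claim. ∎
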